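# $p$-VARIATION, DUALITY AND THE CONSTANT IN THE LOVE–YOUNG INEQUALITY

Claude

*Autonomous unpublished manuscript*

Let $f$ and $g$ be real functions of bounded $p$- and $q$-variation, where $p,q\ge1$ and $s:=1/p+1/q>1$, or equivalently $\tau:=(p-1)(q-1)<1$. The constant $1+\zeta(s)$ in the Love–Young inequality for $\int f\,dg$ can be replaced by $(2-\tau)/(2-2\tau)$, and by no smaller function of $\tau$. For each pair $(p,q)$ this value is optimal up to a bounded factor, which tends to 1 as $\max(p,q)\to\infty$. For Hölder functions with values in arbitrary Banach spaces, the best constant is found exactly whenever $s>1$. For vector-valued functions of bounded $p$- and $q$-variation it is found asymptotically, as $(p,q)$ approaches a pair of finite conjugate exponents. At $(2,2)$, the best constant times $s-1$ tends to $1/\pi$ for Hilbert spaces and to $1/(2\log(1+\sqrt2))$ for Banach spaces.

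*Key words and phrases.* L. C. Young integral, $p$-variation, best constants, modulus of variation.

## 1. Introduction

For a function $f$ on $[a,b]$ and $1\le p<\infty$, let $\|f\|_{(p)}^p$ be the supremum of $\sum_i|f(x_i)-f(x_{i-1})|^p$ over all partitions. Throughout, $1\le p,q<\infty$,
$$\alpha:=1/p,\qquad \beta:=1/q,\qquad s:=\alpha+\beta>1,\qquad \tau:=(p-1)(q-1).$$
Thus $1-\tau=pq(s-1)>0$. The Love–Young inequality [Young (1936)] states that for $\xi\in[a,b]$,
$$\Big|\int_a^b(f-f(\xi))\,dg\Big|\le K\,\|f\|_{(p)}\|g\|_{(q)}.\tag{1.1}$$
Dudley (1992), Theorem 3.5, gives it with $K=1+\zeta(s)$. He uses it to compare $p$-variation norms with dual norms on signed measures, and to prove Fréchet differentiability of the Wilcoxon functional $(F,G)\mapsto\int F\,dG$, whose remainder it bounds. He also recalls Young's example, which rules out a finite constant at $s=1$. The question here is how far the constant can be lowered when $s>1$.

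The smallest constant I know of for the whole range is $\zeta(s)$ [Dudley and Norvaiša (2011), Chapter 3]. Friz and Victoir (2010), Chapter 6, use $(1-2^{1-s})^{-1}$. Picard (2008) and Łochowski (2018) bound the integral by trimming small oscillations. Their methods are the closest to that of Section 3, but they do not seek best constants.

Let $K(p,q)$ be the least constant in (1.1) for real functions, and let
$$U(\tau):=\frac{2-\tau}{2-2\tau}.$$
It will be shown that for an absolute constant $C$,
$$m^{-C/m}\,U(\tau)\le K(p,q)\le U(\tau),\qquad m:=\max(p,q).$$
So $U(\tau)$ is the best constant depending on $\tau$ alone. Also, $K(p,q)$ has order $1/(1-\tau)$ over the entire range, rather than $1/(s-1)$. The exact value of $K(p,q)$ for an individual pair $p,q>1$ is not determined here. Near $(2,2)$, for example, the limit points of $(s-1)K(p,q)$ are shown only to be positive and at most $1/8$.

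Inequality (1.1) also holds for continuous functions with values in Banach spaces, multiplied by a bilinear map of norm at most 1. The Riemann–Stieltjes integral then exists, and one can take $K=\zeta(s)$ [Dudley and Norvaiša (2011), Chapter 3]. Only the existence of the integral and of some finite $K$ will be used. Let $K_B(p,q)$ be the least constant valid for all such spaces and maps. Let $K_H(p,q)$ be the least one for inner products in real Hilbert spaces. For both, the leading term will be found at every pair of finite conjugate exponents.

Section 2 reduces the problem to piecewise affine functions. Section 3 proves a sharp inequality for real functions, which gives an exact duality at $s=1$. Section 4 derives the upper bound for $K(p,q)$ and constructs the examples for the lower bound. Section 5 treats vector-valued functions.

## 2. Reduction to polygonal functions

Intervals will be compact. The extended real line is covered by an increasing change of variable. Call a function *polygonal* if it is continuous and affine between finitely many *nodes*, which include the endpoints. Put
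$$I(f,g):=\int_a^b(f-f(a))\,dg.$$

For polygonal $f$, the supremum of a convex function of $(f(t_1),\dots,f(t_n))$ over $t_1\le\dots\le t_n$ is attained at nodes. Indeed, once each $t_i$ is assigned to an interval between consecutive nodes, we are maximizing a convex function over a product of simplices. In particular, $\|f\|_{(p)}$ can be computed from the nodes.

The Young integrals $(Y_1)$ and $(Y_2)$, for functions with one-sided limits, are as in Dudley (1992), Section 3.

**LEMMA 2.1.** (a) *Each Young integral, when it exists, is a limit of Riemann–Stieltjes sums for the same two functions.*

(b) *Each Riemann–Stieltjes sum for $\int_a^b(f-f(\xi))\,dg$ equals $\int_0^1(\tilde f-\tilde f(\eta))\,d\tilde g$ for some polygonal $\tilde f,\tilde g$ and $\eta\in[0,1]$, with $\eta=0$ if $\xi=a$. The values of $\tilde f$ at successive nodes are values of $f$ along a nondecreasing sequence of points, and likewise for $\tilde g$ and $g$.*

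(c) *If $|I(f,g)|\le K\|f\|_{(p)}\|g\|_{(q)}$ for all polygonal $f,g$, then (1.1) holds with the same $K$ for all $f,g,\xi$, for both Young and Riemann–Stieltjes integrals when they exist.*

PROOF. (a) Set $g(a-):=g(a)$ and $g(b+):=g(b)$. In the definition of $(Y_1)\int f\,dg$, approximate $\int f(x+)\,dg(x-)$ by a sum tagged at left endpoints, and keep the jump terms at the partition points. The result is
$$\sum_{i=0}^nf(x_i)[g(x_i+)-g(x_i-)]+\sum_{i=1}^nf(x_{i-1}+)[g(x_i-)-g(x_{i-1}+)].$$
This is the limit as $\varepsilon\downarrow0$ of Riemann–Stieltjes sums with interior partition points $x_i\pm\varepsilon$ and tags $x_i$ and $x_{i-1}+\varepsilon$. The case of $(Y_2)$ follows by reflection.

(b) Let the sum have partition points $x_i$ and tags $t_i$. Start at $(f(a),g(a))$. For each $i$ in turn, move $\tilde f$ affinely to $f(t_i)$ with $\tilde g$ at rest, and then move $\tilde g$ to $g(x_i)$ with $\tilde f$ at rest. While $\tilde g$ is at rest, let $\tilde f$ also visit $f(\xi)$, at the place which $\xi$ has in the order of the tags.

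(c) By (a) and (b), we can take $f,g$ polygonal. Split the integral at $\xi$ and reverse time on $[a,\xi]$. This gives the bound $K(v_1^\alpha w_1^\beta+v_2^\alpha w_2^\beta)$, where $v_1+v_2\le\|f\|_{(p)}^p$ and $w_1+w_2\le\|g\|_{(q)}^q$. Hölder's inequality finishes the proof, since $\alpha+\beta\ge1$. □

The same proof applies to vector-valued functions. Integration by parts and time reversal show that $K$, $K_H$ and $K_B$ are symmetric in $p$ and $q$. Letting $f$ rise from 0 to 1 before $g$ does shows that $K(p,q)\ge1$.

## 3. A sharp duality inequality

For a bounded real function $f$ on $[a,b]$, let $V_0(f):=0$ and
$$V_n(f):=\sup\Big\{\Big|\sum_{i=1}^{2n}(-1)^if(t_i)\Big|:\ t_1\le\dots\le t_{2n}\Big\},\qquad \sigma_n(f):=V_n(f)-V_{n-1}(f).$$
The seminorms $V_n$ are a variant of the modulus of variation of Chanturiya (1974). The $\sigma_n$ rank the oscillations of $f$ by size, as the bar lengths of persistent homology do; compare Bauer, Munk, Sieling and Wardetzky (2017). Here they play the part that singular values play in von Neumann's trace inequality.

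**THEOREM 3.1.** *Let $f,g$ be bounded real functions on $[a,b]$. Then $\sigma_1(f)\ge\sigma_2(f)\ge\dots\ge0$. Whenever $I(f,g)$ exists as a Young or Riemann–Stieltjes integral,*
$$|I(f,g)|\le\sum_{k\ge1}\sigma_k(f)\,\sigma_k(g).\tag{3.1}$$
*Conversely, let $f$ be continuous and $c_1\ge c_2\ge\dots\ge0$. The supremum of $I(f,g)$, over polygonal $g$ with $V_n(g)\le c_1+\dots+c_n$ for all $n$, equals $\sum_k\sigma_k(f)c_k$.*

Two standard facts on majorization will be used. Let $u,u'$ be nonnegative sequences such that each partial sum of $u$ is at most the corresponding one of $u'$. Summation by parts gives
$$\sum_ku_kc_k\le\sum_ku'_kc_k\qquad\text{for }c_1\ge c_2\ge\dots\ge0.\tag{3.2}$$
If $u$ is also nonincreasing, then $\sum u_k^r\le\sum(u_k')^r$ for $r>1$. To see this, take $c_k=u_k^{r-1}$ for $k\le N$ and apply Hölder's inequality.

A polygonal function with $f(a)=f(b)$ will be called *closed*, and regarded as a function on a circle. For such $f$,
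$$V_n(f)=\sup\Big\{\int_E df:\ E\text{ is a union of at most }n\text{ closed arcs}\Big\},$$
because passing to the complementary arcs changes the sign of the integral.

Say that $f$ has *at most $k$ peaks* if the circle can be cut into $2k$ arcs on which $f$ is alternately nondecreasing and nonincreasing. Let $\mathcal E_k$ be the set of such functions with values in $[0,1]$. For $e\in\mathcal E_k$ and closed $g$,
$$V_n(e)\le\min(n,k),\qquad\Big|\oint e\,dg\Big|\le V_k(g).\tag{3.3}$$
The first bound holds because each increment of $e$ is at most 1 and its total increase is at most $k$. The second holds because $e=\int_0^11_{\{e\ge y\}}\,dy$, and each set $\{e\ge y\}$ is a union of at most $k$ arcs.

**LEMMA 3.2.** *Every closed polygonal $f$ is a constant plus a finite sum $\sum_k\lambda_ke_k$, where $\lambda_k\ge0$, $e_k\in\mathcal E_k$ and*
$$V_n(f)=\sum_k\lambda_k\min(n,k)\qquad\text{for all }n.$$

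PROOF. This is clear for constants. Otherwise let $k$ be least such that $f$ has at most $k$ peaks. We use induction on $k$, obtaining a sum with indices at most $k$.

Cut the circle into $k$ closed *rising* arcs and $k$ open *falling* arcs, alternately. By minimality, $f$ is not constant on any of them. Let $\lambda>0$ be the least of its $2k$ oscillations on these arcs. On an arc where $f$ ranges between $y_0$ and $y_1>y_0$, put
$$f_1:=\min\big(\max(f,\ y_0+\lambda/2),\ y_1-\lambda/2\big),\qquad e_k:=\tfrac12+(f-f_1)/\lambda.$$
Both are nondecreasing functions of $f$ on that arc. The function $e_k$ goes from 0 to 1 on each rising arc, and from 1 to 0 on each falling arc. So $e_k\in\mathcal E_k$, and $f_1$ is closed and polygonal. Since $f_1$ is constant on one of the arcs, it is constant or has at most $k-1$ peaks.

It remains to prove that
$$V_n(f)=V_n(f_1)+\lambda\min(n,k).\tag{3.4}$$
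The inequality "$\le$" follows from (3.3). For the other, let $E$ be a union of at most $n$ closed arcs. We modify $E$ only by adding rising arcs and removing falling arcs, so that $\int_Edf_1$ does not decrease.

First add every rising arc that meets $E$. Then remove every falling arc not wholly included in $E$. Neither step increases the number of components. If $E$ is now the whole circle, remove one falling arc. At this point $E$ is a union of whole arcs, and each component begins and ends with a rising arc. So there are at most $\min(n,k)$ components.

If there are fewer than $k$ components, then $E$ includes a falling arc or omits a rising arc. Removing the former, or adding the latter, increases their number by one. We can therefore reach exactly $\min(n,k)$ components. Each contributes 1 to $\int_Ede_k$, so
$$V_n(f)\ge\int_Edf=\int_Edf_1+\lambda\min(n,k).$$
Taking the supremum over the original sets $E$ proves (3.4). □

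PROOF OF THEOREM 3.1. For closed $f$, Lemma 3.2 gives $\sigma_j(f)=\sum_{k\ge j}\lambda_k$, which is nonnegative and nonincreasing. If $g$ is also closed, then by (3.3),
$$|I(f,g)|\le\sum_k\lambda_kV_k(g)=\sum_j\sigma_j(f)\sigma_j(g).$$

Any polygonal pair can be closed by first returning $f$ affinely to $f(a)$ with $g$ at rest, and then returning $g$ to $g(a)$. This does not change $I(f,g)$. Nor does it change $V_n$ for either function: the $t_i$ can be taken at nodes, and moving a point from the end of the interval to the beginning changes only the sign of the alternating sum. So the first two assertions hold for polygonal functions.

For bounded $f$, $V_n(f)$ is the increasing limit of $V_n$ of its polygonal interpolants, along the directed set of finite sets of nodes. It is thus nondecreasing and concave in $n$. The functions in Lemma 2.1(b) satisfy $V_n(\tilde f)\le V_n(f)$ and $V_n(\tilde g)\le V_n(g)$. Two applications of (3.2) give (3.1) for Riemann–Stieltjes sums, and hence for the integrals.

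In the converse, the supremum is at most $\sum\sigma_k(f)c_k$ by (3.1) and (3.2). For the reverse inequality we can assume $c_k=0$ for $k>N$. For each $k\le N$, choose distinct interior points $t_1<\dots<t_{2k}$ which nearly attain $V_k(f)$. Take the indicator of $\bigcup_i[t_{2i-1},t_{2i}]$, and replace its jumps by short affine pieces. With a suitable sign, this gives a polygonal $g_k$ such that $V_n(g_k)\le\min(n,k)$ and $I(f,g_k)\ge V_k(f)-\varepsilon$. Then $g:=\sum_k(c_k-c_{k+1})g_k$ satisfies
$$V_n(g)\le c_1+\dots+c_n,\qquad I(f,g)\ge\sum_k\sigma_k(f)c_k-c_1\varepsilon.$$
Let $\varepsilon\downarrow0$. □

To connect $V_n$ with $p$-variation, write
$$2\sum_{i=1}^{2n}(-1)^if(t_i)=f(t_{2n})-f(t_1)+\sum_{i=1}^{2n-1}(-1)^{i+1}\big(f(t_{i+1})-f(t_i)\big).$$
Hölder's inequality and concavity give
$$V_n(f)\le\tfrac12\big(1+(2n-1)^{1-\alpha}\big)\|f\|_{(p)}\le n^{1-\alpha}\|f\|_{(p)}.\tag{3.5}$$
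Hence $\sigma_k(f)\le V_k(f)/k\le k^{-\alpha}\|f\|_{(p)}$. Inserting only this bound in (3.1) returns the classical constant $\zeta(s)$.

The two directions of the $p$-variation duality in Dudley (1992), Theorems 3.5 and 3.6, differ by an $\varepsilon$ in the exponent and by constant factors. Both losses disappear for
$$\|f\|_{\langle r\rangle}:=\Big(\sum_k\sigma_k(f)^r\Big)^{1/r}.$$

**COROLLARY 3.3.** *Let $1<r<\infty$ and $1/r+1/r'=1$. Then $\|\cdot\|_{\langle r\rangle}$ is a seminorm on the real functions for which it is finite, and for $1\le p<r$,*
$$2^{-1/r}\|f\|_{(r)}\le\|f\|_{\langle r\rangle}\le\zeta(r/p)^{1/r}\|f\|_{(p)}.$$
*Whenever the integral exists, $|I(f,g)|\le\|f\|_{\langle r\rangle}\|g\|_{\langle r'\rangle}$. For continuous $f$,*
$$\|f\|_{\langle r\rangle}=\sup\{I(f,g):\ g\text{ polygonal},\ \|g\|_{\langle r'\rangle}\le1\}.$$

PROOF. The triangle inequality follows from that for $V_n$, by majorization. Any $j$ positive and $l$ negative increments over nonoverlapping intervals have total absolute value at most $V_j(f)+V_l(f)$. So the absolute increments over a partition, in decreasing order, have partial sums bounded by those of $\sigma_1,\sigma_1,\sigma_2,\sigma_2,\dots$. This gives the first comparison. The second follows from $\sigma_k(f)\le k^{-1/p}\|f\|_{(p)}$.

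The bound on $I(f,g)$ is (3.1) with Hölder's inequality. For the last assertion, apply the converse in Theorem 3.1 with $c_k$ proportional to $\sigma_k(f)^{r-1}1_{\{k\le N\}}$ and $\sum c_k^{r'}=1$. The functions $g$ there have $\|g\|_{\langle r'\rangle}\le1$ by majorization. Let $N\to\infty$. □

Duality of this kind up to constant factors belongs to the interpolation theory of Bergh and Peetre (1974) and Pisier and Xu (1987). The point of the corollary is that the constants are 1. When $f$ and $g$ are differences of distribution functions, it bounds the Wilcoxon remainder $\int f\,dg$ at conjugate exponents, including $r=r'=2$.

## 4. The constant for real functions

**THEOREM 4.1.** *There is an absolute constant $C$ such that whenever $p,q\ge1$ and $\tau<1$,*
$$m^{-C/m}\,U(\tau)\le K(p,q)\le U(\tau),\qquad m:=\max(p,q).$$
*Consequently, for each $\tau\in[0,1[$,*
$$\sup\{K(p,q):\ (p-1)(q-1)=\tau\}=\frac{2-\tau}{2-2\tau}.$$

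PROOF. The last assertion follows from the bounds by letting $q\to\infty$ with $\tau$ fixed.

*The upper bound.* Let $\|f\|_{(p)}=\|g\|_{(q)}=1$. Put $u_1:=1$ and
$$u_k:=\frac12\int_{2k-3}^{2k-1}(1-\alpha)x^{-\alpha}\,dx,\qquad k\ge2.$$
Define $v_k$ likewise with $\beta$. These sequences are nonincreasing, and by (3.5) their partial sums dominate $V_n(f)$ and $V_n(g)$. So $|I(f,g)|\le\sum u_kv_k$ by (3.1) and (3.2).

For nonincreasing functions on an interval of length 2, Chebyshev's integral inequality gives $\int\phi\int\psi\le2\int\phi\psi$. Thus
$$\sum_ku_kv_k\le1+\frac{(1-\alpha)(1-\beta)}2\int_1^\infty x^{-s}\,dx=1+\frac{\tau}{2(1-\tau)}=U(\tau).$$
Now apply Lemma 2.1(c).

*The lower bound.* By symmetry let $p\le q$, so that $\alpha>1/2$. If $p=1$, then $U(\tau)=1\le K(p,q)$. If $q\le3/2$, then $\log U(\tau)\le(q-1)/3\le(\log q)/q$, and again $K(p,q)\ge1$ suffices. So assume $p>1$ and $q\ge3/2$. Put
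$$M:=\lceil(16q)^3\rceil,\qquad\rho:=M^{1-\alpha},\qquad\gamma:=M^{-\beta}.$$
We construct an $f$ which nearly attains the first bound in (3.5) at all scales when $q$ is large, and a $g$ which detects its rises at each scale.

Define polygonal functions $f_j$ on $[0,1]$, with slopes $\pm\rho^j$ on the intervals of a partition $\pi_j$. Start with $f_0(t):=t$ and $\pi_0:=\{0,1\}$. Given $f_j$, add the multiples of $M^{-j-1}$ to $\pi_j$. On each resulting interval, replace $f_j$ by the function with the same end values whose slope is first $\rho^{j+1}$ and then $-\rho^{j+1}$. This defines $f_{j+1}$, and adding the new corners gives $\pi_{j+1}$.

The number $n_j$ of intervals in $\pi_j$ satisfies $n_{j+1}\le2(n_j+M^{j+1})$, so $n_j\le4M^j$. Also
$$0\le f_{j+1}-f_j\le\tfrac12\rho^{j+1}M^{-j-1}=\tfrac12M^{-(j+1)\alpha}.$$
Hence $f_j$ converges uniformly to a function $f$, with $f=f_j$ on $\pi_j$ and $0\le f-f_j\le M^{-(j+1)\alpha}$.

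For $0<h\le1$, choose $j\ge0$ with $M^{-j}\le h<M^{-j+1}$. Then
$$|f(t+h)-f(t)|\le\rho^jh+M^{-(j+1)\alpha}\le\rho(1+1/M)h^\alpha.\tag{4.1}$$
Extend $f$ by the value 1 on $[1,2]$, which preserves (4.1) and does not change the variation. Since $1-\alpha<\beta$,
$$\|f\|_{(p)}\le M^\beta(1+1/M).\tag{4.2}$$

Let $E_j$ be the union of the intervals of $\pi_j$ on which $f_j$ increases. The total variation of $f_j$ is $\rho^j$ and its net increase is 1. So the increments of $f$ over these intervals add up to $(1+\rho^j)/2$. Set
$$w_j:=M^{-j-2},\qquad g_j(t):=\frac1{w_j}\int_0^{w_j}1_{E_j}(t-u)\,du,\qquad0\le t\le2.$$
Then $g_j$ is polygonal, has values in $[0,1]$, vanishes at 0 and 2, and has Lipschitz constant at most $1/w_j$. Summing over the intervals $[c,d]$ that form $E_j$, and using (4.1), we get
$$\begin{aligned}-I(f,g_j)&=\frac1{w_j}\int_0^{w_j}\sum_{[c,d]}\big(f(d+u)-f(c+u)\big)\,du\\&\ge\frac{1+\rho^j}2-4\rho\,n_jw_j^\alpha\ \ge\ (1-32M^{-1/2})\,\frac{1+\rho^j}2.\end{aligned}\tag{4.3}$$
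The last step uses $\rho\,n_jw_j^\alpha\le4M^{1-3\alpha}\rho^j$ and $\alpha>1/2$.

Let $g:=(1-\gamma)\sum_{j=0}^J\gamma^jg_j$. For $0<h\le2$, take the integer $l$ with $M^{-l-3}\le h<M^{-l-2}$. Then $h/w_j\le M^{j-l}$. Extending the sums over all integers $j$ gives
$$|g(t+h)-g(t)|\le(1-\gamma)\sum_{j\ge l}\gamma^j+\sum_{j<l}\gamma^jM^{j-l}=\frac{\gamma^l}{1-M^{\beta-1}}\le\frac{M^{3\beta}h^\beta}{1-M^{-1/3}}.$$
So, for every $J$,
$$\|g\|_{(q)}\le2^\beta M^{3\beta}/(1-M^{-1/3}).\tag{4.4}$$

Next, $1-M^{-\beta}\ge M^{-\beta}\beta\log M$ and $1-M^{1-s}\le(s-1)\log M$. Since $\beta/(s-1)=p/(1-\tau)$,
$$(1-\gamma)\sum_{j\ge0}\gamma^j\,\frac{1+\rho^j}2=\frac12\Big(1+\frac{1-M^{-\beta}}{1-M^{1-s}}\Big)\ge\frac{M^{-\beta}}2\Big(1+\frac1{1-\tau}\Big)=M^{-\beta}U(\tau).$$
Combine this with (4.2)–(4.4) and let $J\to\infty$ to obtain
$$\frac{K(p,q)}{U(\tau)}\ge\frac{(1-32M^{-1/2})(1-M^{-1/3})}{1+1/M}\,(2M^5)^{-1/q}.$$
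Each of $32M^{-1/2}$, $M^{-1/3}$ and $1/M$ is at most $1/(2q)$. For $q\ge3/2$, $\log M$ is at most an absolute multiple of $\log q$. So the right side is at least $q^{-C/q}$. □

For comparison with the earlier constant, note that for all $p$ and $q$,
$$U(\tau)-1\le\frac{(2-s)^2}{8(s-1)}\le\frac{2^{1-s}}{8(s-1)}\le\frac{\zeta(s)-1}8.$$

## 5. Vector-valued functions

Let $f$ and $g$ take values in Banach spaces $X$ and $Y$. Products refer to a bilinear map of norm at most 1 from $X\times Y$ into a Banach space. For Hölder functions, the case considered on the real line by Kondurar (1937), repeated bisection gives the constant $1/(2^s-2)$. The best constant comes from a division into three parts. For $0<u<v<1$,
$$\begin{aligned}I(f,g)={}&(f(v)-f(0))(g(1)-g(u))+\int_0^u(f-f(0))\,dg\\&+\int_u^v(f-f(v))\,dg+\int_v^1(f-f(v))\,dg.\end{aligned}\tag{5.1}$$
Let $\Delta$ be the set of $(x,y,z)$ with $x,y,z>0$ and $x+y+z=1$.

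**THEOREM 5.1.** *Let $0<\alpha,\beta\le1$ and $s=\alpha+\beta>1$. Suppose that $\|f(t)-f(u)\|\le|t-u|^\alpha$ and $\|g(t)-g(u)\|\le|t-u|^\beta$ on $[0,1]$. Then*
$$\|I(f,g)\|\le\Lambda:=\inf_\Delta\frac{(x+y)^\alpha(y+z)^\beta}{1-x^s-y^s-z^s}.$$
*Equality holds for suitable $X$, $f$ and $g$, with $Y$ the dual of $X$.*

PROOF. Let $L<\infty$ be the best constant over all spaces and products. In (5.1) take $u=x$ and $v=x+y$. Scaling and time reversal give
$$L\le(x+y)^\alpha(y+z)^\beta+L(x^s+y^s+z^s).$$
So $L\le\Lambda$.

For the example, let $\Psi(t):=|t|^s\operatorname{sgn}t$. For intervals $A=[u_1,u_2]$ and $B=[t_1,t_2]$, put
$$R(A,B):=\Psi(t_2-u_1)-\Psi(t_1-u_1)-\Psi(t_2-u_2)+\Psi(t_1-u_2)=\int_B\int_A\Psi''(t-u)\,du\,dt.$$
We claim that
$$\Lambda|R(A,B)|\le|A|^\alpha|B|^\beta.\tag{5.2}$$
Reflecting both intervals changes only the sign of $R$, so there are three cases.

Suppose first that $u_1\le t_1\le u_2\le t_2$, with successive gaps $x,y,z$. Then $R=(x+y+z)^s-x^s-y^s-z^s\ge0$, while $|A|=x+y$ and $|B|=y+z$. So (5.2) follows from the definition of $\Lambda$, by homogeneity and continuity.

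Suppose next that $A$ lies to the left of $B$. Since $\Psi''$ is positive and nonincreasing on $]0,\infty[$, sliding the intervals together until they touch does not decrease $|R|$. This leads to the first case.

Finally, suppose one interval, of length $y$, lies inside the other and leaves gaps $x$ and $z$. Then $|R|=|D(z)-D(x)|$, where $D(w):=(w+y)^s-w^s$ is nondecreasing. So $|R|\le D(x+z)-D(0)$. This is the value of $R$ for intervals of the same lengths which share an endpoint and belong to the first case. Thus (5.2) is proved.

Let $X$ be the space of $\beta$-Hölder real functions on $[0,1]$ vanishing at 0, normed by the Hölder constant. Let $g(t)$ be evaluation at $t$, and let $f(u)\in X$ be the function
$$t\mapsto\Lambda\big(\Psi(-u)-\Psi(t-u)\big).$$
The condition on $g$ is clear. The increment of $f$ over $A$, paired with that of $g$ over $B$, is $\Lambda R(A,B)$. So (5.2) gives the condition on $f$. With $t_i:=i/n$,
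$$I(f,g)=\lim_n\Lambda\sum_{i=0}^{n-1}R([0,t_i],[t_i,t_{i+1}])=\lim_n\Lambda\sum_{i=0}^{n-1}\big(t_{i+1}^s-t_i^s-n^{-s}\big)=\Lambda.\qquad\square$$

In (1.1), the variations of $f$ and $g$ may be distributed quite differently over the interval. The next proof shows that this does not affect the leading term.

**THEOREM 5.2.** *Let $1<p_0,q_0<\infty$ and $1/p_0+1/q_0=1$. As $(p,q)\to(p_0,q_0)$ with $s>1$,*
$$(s-1)K_B(p,q)\to\Big[\sup\big\{(p_0\lambda)^{1/p_0}(q_0\mu)^{1/q_0}:\ \lambda,\mu>0,\ \sinh\lambda\,\sinh\mu=1\big\}\Big]^{-1},\tag{5.3}$$
$$(s-1)K_H(p,q)\to\frac{\sin(\pi/p_0)}\pi\big[\Gamma(1+2/p_0)\,\Gamma(1+2/q_0)\big]^{1/2}.\tag{5.4}$$
*For $p_0=q_0=2$, the limits are $1/(2\log(1+\sqrt2))$ and $1/\pi$.*

PROOF. Let $\alpha_0:=1/p_0$ and $\beta_0:=1/q_0$. For the upper bounds, by Lemma 2.1 we can take $f,g$ polygonal on $[0,1]$ with $\|f\|_{(p)}=\|g\|_{(q)}=1$. Let $F(t)$ and $G(t)$ be $\|f\|_{(p)}^p$ and $\|g\|_{(q)}^q$, computed on $[0,t]$. These functions increase from 0 to 1. They are continuous, since $F^\alpha$ and $G^\beta$ are Lipschitz. Their increments over any interval bound the corresponding variations there.

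*Proof of (5.3).* On $\Delta$ let $H:=-x\log x-y\log y-z\log z$, and put
$$\kappa(\alpha,\beta):=\inf_\Delta\,(x+y)^\alpha(y+z)^\beta/H.$$
For each $\delta<1$ we have $H\le C_\delta\min(x+y,y+z)^\delta$, while $\max(x+y,y+z)\ge1/2$. So $\log\kappa$ is finite on $]0,1[^2$. As an infimum of affine functions it is concave, hence continuous there. Since $1-x^s-y^s-z^s\le(s-1)H$, Theorem 5.1 gives
$$(s-1)K_B\ge(s-1)\Lambda\ge\kappa(\alpha,\beta)\to\kappa(\alpha_0,\beta_0).$$

Conversely, fix $(x,y,z)\in\Delta$. Choose $u<v$ so that $F$ has increments $x,y,z$ on the three intervals in (5.1). Let $x',y',z'$ be those of $G$. Then
$$\|I(f,g)\|\le(x+y)^\alpha(y'+z')^\beta+K_B\big(x^\alpha x'^\beta+y^\alpha y'^\beta+z^\alpha z'^\beta\big).$$
Put $\theta:=1-\beta$, $r:=\alpha/\theta>1$ and $P:=(x+y)^\alpha+K_B(y^r+z^r)^\theta$. By two applications of Hölder's inequality, the right side is at most
$$P(y'+z')^\beta+K_Bx^\alpha x'^\beta\le\big(P^{1/\theta}+K_B^{1/\theta}x^r\big)^\theta.$$
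This bound does not depend on $f$ or $g$, so it is at least $K_B$. Rearranging,
$$K_B\big[(1-x^r)^\theta-(y^r+z^r)^\theta\big]\le(x+y)^\alpha.$$
Now $r\to1$, $1-x^r-y^r-z^r\sim(r-1)H$ and $\theta(r-1)=s-1$. By the mean value theorem, the bracket is asymptotic to $(s-1)H(y+z)^{-\beta_0}$. Taking the infimum over $\Delta$, we conclude that $(s-1)K_B\to\kappa(\alpha_0,\beta_0)$.

To evaluate the limit, note that $\sinh\lambda\sinh\mu=1$ is equivalent to $(e^{-\lambda},e^{-\lambda-\mu},e^{-\mu})\in\Delta$. For such $\lambda,\mu$, put $T:=\lambda(x+y)+\mu(y+z)$. Nonnegativity of relative entropy gives
$$H\le T,$$
with equality at that point of $\Delta$. The inequality of arithmetic and geometric means gives
$$T\ge(p_0\lambda)^{\alpha_0}(q_0\mu)^{\beta_0}(x+y)^{\alpha_0}(y+z)^{\beta_0},$$
with equality when $p_0\lambda(x+y)=q_0\mu(y+z)$. For any given point of $\Delta$ this last condition can be met, since $\lambda/\mu$ takes all positive values. The first case of equality shows that $1/\kappa(\alpha_0,\beta_0)$ is at least the supremum in (5.3). The second shows that it is at most that supremum.

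Finally, $t\mapsto\log\sinh e^t$ is convex, because $\lambda\coth\lambda$ increases. So $\sinh\sqrt{\lambda\mu}\le1$, with equality for $\lambda=\mu$. For $p_0=2$ the supremum is therefore $2\log(1+\sqrt2)$.

*Proof of (5.4).* For $0<\delta<1$ let
$$c(\delta):=\Big(\int_0^\infty|e^{ih}-1|^2h^{-1-2\delta}\,dh\Big)^{-1}=\pi^{-1}\Gamma(1+2\delta)\sin\pi\delta.$$
The asserted limit is $(c(\alpha_0)c(\beta_0))^{1/2}$.

By symmetry we can assume $p\le q$, so $\beta_0\le1/2$. Subtract constants so that $f(0)=g(1)=0$. Fix $0<\varepsilon<1/2$ and take $(1-\varepsilon)F+\varepsilon G$ as the time variable. All of $f,g,F,G$ are constant wherever this variable is, so they remain continuous and the integral is unchanged. Writing $D_hf(t):=f(t+h)-f(t)$, we now have
$$\|D_hf\|\le\Big(\frac h{1-\varepsilon}\Big)^\alpha,\qquad\|D_hg\|\le\Big(\frac h\varepsilon\Big)^\beta,\qquad\int_0^{1-h}\|D_hg\|^q\,dt\le\int_0^{1-h}D_hG\,dt\le h.$$
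Use Hölder's inequality if $q\ge2$, and the pointwise bound on $D_hg$ if $q<2$. It follows that
$$\int_0^{1-h}\|D_hf\|^2dt\le(1-\varepsilon)^{-2}h^{2\alpha},\qquad\int_0^{1-h}\|D_hg\|^2dt\le\varepsilon^{-(2\beta-1)^+}h^{2\beta}.$$

Extend $f$ and $g$ continuously to $\mathbb R$, with $f$ affine on $[1,2]$ and zero outside $[0,2]$, and with $g$ affine on $[-1,0]$ and zero outside $[-1,1]$. Then $I(f,g)=\int_{\mathbb R}\langle f,dg\rangle$. For $h\le1$, integrating over all of $\mathbb R$ adds $O(h^{1+2\alpha}+h^2)$ and $O_\varepsilon(h^{1+2\beta}+h^2)$ to the last two bounds. For $h>1$, both integrals over $\mathbb R$ are $O(1)$.

Put $\alpha':=\alpha-(s-1)/2$ and $\beta':=\beta-(s-1)/2$, so that $\alpha'+\beta'=1$. For the unitary Fourier transform, Plancherel's theorem gives
$$\int|\omega|^{2\alpha'}\|\hat f\|^2d\omega=c(\alpha')\int_0^\infty\!\!\int_{\mathbb R}\|D_hf\|^2\,dt\,\frac{dh}{h^{1+2\alpha'}}\le\frac{c(\alpha')(1-\varepsilon)^{-2}}{s-1}+O(1),$$
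and likewise
$$\int|\omega|^{2\beta'}\|\hat g\|^2d\omega\le\frac{c(\beta')\,\varepsilon^{-(2\beta-1)^+}}{s-1}+O_\varepsilon(1).$$
The error terms are uniform in $f$, $g$ and $(p,q)$ near $(p_0,q_0)$.

We also have $|I(f,g)|\le\int|\omega|\,\|\hat f\|\,\|\hat g\|\,d\omega$. For smooth $g$ this follows from Parseval's identity. In general it follows by mollifying $g$, since $f$ has bounded variation. Now apply the Cauchy–Schwarz inequality. Since $(2\beta-1)^+\to0$,
$$\limsup\,(s-1)K_H\le(1-\varepsilon)^{-1}\big(c(\alpha_0)c(\beta_0)\big)^{1/2}.$$
Let $\varepsilon\downarrow0$.

For the lower bound we use truncations of the helices of Kolmogorov (1940). In complex $L^2[1,N]$, with the real part of the usual inner product, let
$$f(t)(\omega):=c(\alpha)^{1/2}\,\frac{e^{it\omega}-1}{\omega^{\alpha+1/2}},\qquad g(t)(\omega):=-i\,c(\beta)^{1/2}\,\frac{e^{it\omega}-1}{\omega^{\beta+1/2}}.$$
By the definition of $c(\cdot)$, $\|D_hf\|\le h^\alpha$ and $\|D_hg\|\le h^\beta$. So both variation seminorms on $[0,1]$ are at most 1. Direct integration gives
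$$I(f,g)=\big(c(\alpha)c(\beta)\big)^{1/2}\int_1^N\frac{\omega-\sin\omega}{\omega^{s+1}}\,d\omega.$$
Letting $N\to\infty$ yields $K_H\ge(c(\alpha)c(\beta))^{1/2}\big((s-1)^{-1}-1\big)$, which proves (5.4). □

The number $1/\pi$ also occurs as the coefficient of $\log n$ in the norm of triangular truncation of $n\times n$ matrices [Angelos, Cowen and Narayan (1992)]. Since $1/\pi>1/8$, the upper bound of Theorem 4.1 does not extend from real functions to functions with values in Hilbert space.
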